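# Minimax shape inference for generalized Lambda distributions via selected order statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample confidence regions for the two shape parameters of the generalized Lambda distribution can be obtained by inverting a CDF confidence band at selected pairs of quantiles. We determine how small any valid region can be and which quantiles it needs. Size is the worst-case diameter in the asymmetry–steepness coordinates, over shapes whose smaller tail parameter lies in $[-\gamma,1/2]$, at a fixed confidence level above $2/3$. For every prespecified symmetric set of tail ranks, we find the optimal rate among regions based on those ranks and the central half of the sample. With all the data, the rate is $n^{-\min\{1/2,\,2/(3+2\gamma)\}}$. Reaching it takes $\log\log n/|\log(\gamma+1/2)|+O(1)$ ranks per tail, except at the finite-variance boundary $\gamma=1/2$, where it takes order $\log n$. Inverting the DKW band loses a power of $n$ for every $\gamma>0$. The Dümbgen–Wellner band is rate-optimal exactly when $\gamma<1/2$, and no band is rate-optimal at $\gamma=1/2$. A region that checks one tail order statistic, chosen according to the candidate shape, has finite-sample coverage and is rate-optimal for every $\gamma$.

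## 1 Introduction

A model specified through its quantile function can describe many distributional shapes with few parameters. A leading example is the generalized Lambda distribution (GLD) of Freimer et al. (1988), which has a location, a scale and one parameter for each tail. Chalabi et al. (2012) replace the tail parameters by a bounded asymmetry $\chi$ and a bounded steepness $\xi$. In these coordinates, the exponential and generalized Pareto laws appear at corners of the parameter space.

Since the GLD has no explicit density, it is often fitted at selected probability levels. Examples include percentile matching (Karian and Dudewicz, 1999) and density-quantile matching on an equally spaced grid (Dedduwakumara et al., 2021; Dedduwakumara and Prendergast, 2026). The classical theory of optimal spacings (Ogawa, 1951; Eubank, 1981) chooses such levels for location and scale estimation in a known regular family, where the choice affects the constant in a root-$n$ rate. More recently, Wang and Gao (2026) used dyadic quantiles to attain optimal location rates under symmetric log-concave noise.

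The closest work to ours is Chattopadhyay, Sarkar and Kuchibhotla (2025), hereafter CSK. They obtain finite-sample regions for $(\chi,\xi)$ by inverting a CDF band over a collection $\mathcal U$ of quantile pairs. They leave open the asymptotic size of these regions, whether that size adapts to irregular rates, and how to choose $\mathcal U$. We know of no earlier minimax bounds for this problem.

We answer these questions for the worst-case diameter in $(\chi,\xi)$, over shapes whose smaller tail parameter lies in $[-\gamma,1/2]$, at a fixed confidence level above $2/3$. Our main theorem gives matching upper and lower bounds for every prespecified set of tail levels. It yields the exact rate for each fixed number of levels, and the number of levels needed to match the full sample. Table 1 compares the optimal rate with band inversion.

| Procedure | $0\le\gamma<1/2$ | $\gamma\ge1/2$ |
|---|---|---|
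| DW band, fixed equally spaced grid | at least $(\log n)^{-2}$ | at least $(\log n)^{-2}$ |
| DKW band, best $\mathcal U$ | $n^{-1/(2+\gamma)}$ | $n^{-1/(2+\gamma)}$ |
| DW band, best $\mathcal U$ | $n^{-1/2}$ | $(\log\log n/n)^{2/(3+2\gamma)}$ |
| Best valid region | $n^{-1/2}$ | $n^{-2/(3+2\gamma)}$ |

*Table 1: Order of the worst-case diameter. DKW is Dvoretzky–Kiefer–Wolfowitz and DW is Dümbgen–Wellner.*

The difficult shapes are close to a generalized Pareto law. When the left tail parameter $a$ is large, its effect is concentrated in the *right* tail, at probability about $1/a$. The selected quantiles must therefore cover a whole range of possible values of $a$.

Our lower bounds use the two-point method of Le Cam (1973). The bound for arbitrary bands uses a mixture over scales, as in Spokoiny (1996), and Carpentier and Kim (2015) found a similar iterated-logarithm cost in adaptive tail index estimation. Our optimal levels resemble the doubly exponential grids of batched bandits (Perchet et al., 2016).

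**Organization.** Section 2 defines the model, the measure of size and the band-based regions. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Inference framework

Write $\theta=(a,b)\in\mathbb R^2$ for the tail parameters, usually denoted $(\lambda_3,\lambda_4)$. The GLD with parameter $\Lambda=(\mu,\sigma,\theta)$, $\sigma>0$, has quantile function $Q_\Lambda=\mu+\sigma S_\theta$, where
$$
S_\theta=A_a+B_b,\qquad A_a(u)=\int_{1/2}^u v^{a-1}\,dv,\qquad B_b(u)=\int_{1/2}^u(1-v)^{b-1}\,dv .
$$
We observe an i.i.d. sample of size $n$, so that $X_{(i)}=Q_\Lambda(U_{(i)})$ for uniform order statistics $U_{(i)}$. With $\varphi(x)=x/\sqrt{1+x^2}$, the shape coordinates are
$$
\chi=\varphi(a-b),\qquad \xi=\{1-\varphi(a+b)\}/2 .
$$
Let $d(\theta,\theta')$ be the Euclidean distance in these coordinates.

A region $\widehat{\rm CI}$ for $\theta$ is *valid* if $\mathbb P_\Lambda(\theta\in\widehat{\rm CI})\ge1-\alpha$ for every $\Lambda$. We measure its size over
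$$
\Theta_\gamma=\{\theta:-\gamma\le a\wedge b\le1/2\}
$$
by
$$
W_\gamma(\widehat{\rm CI})=\inf\big\{w:\ \mathbb P_\Lambda(\operatorname{diam}_d\widehat{\rm CI}\le w)\ge1-\alpha\ \text{ for all }\Lambda\text{ with }\theta\in\Theta_\gamma\big\}.
$$

Throughout, $\alpha\in(0,1/3)$ and $\Gamma\ge1$ are fixed, $\gamma\in[0,\Gamma]$, and
$$
p=\gamma+1/2 .
$$
Unless stated otherwise, constants depend only on $\alpha$, $\Gamma$ and the DW tuning parameter. Bounds on size hold for all sufficiently large $n$. We call a set *$\delta$-dense* if it meets every subinterval of $[1/4,3/4]$ of length $\delta$.

**Remark 2.1.** The class $\Theta_\gamma$ contains every GLD with unbounded support and finite moments of all orders below $1/\gamma$. It also contains the normal approximation used by CSK. Some upper restriction on $a\wedge b$ is necessary: the shapes $(1,1)$ and $(2,2)$ both give uniform laws, and no valid region shrinks there.

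**Construction of the band-based regions.** A *band* consists of deterministic limits in $[0,1]$ with $\mathbb P(\ell_i\le U_{(i)}\le u_i\ \forall i)\ge1-\alpha$. Let $\widehat{\rm CI}^{\rm proj}$ contain those $\theta$ for which some $(\mu,\sigma)$ satisfies
$$
Q_\Lambda(\ell_i)\le X_{(i)}\le Q_\Lambda(u_i)\tag{2.1}
$$
for all $i$. CSK use the following relaxation. Bracket each $Q(u)$ by $[X_{(i_-)},X_{(i_+)}]$, where
$$
i_-=\max\{i:u_i\le u\},\qquad i_+=\min\{i:\ell_i\ge u\}.
$$
An endpoint is infinite if no such rank exists. Interval arithmetic then gives an interval for each ratio
$$
\{Q(v)-Q(v')\}/\{Q(3/4)-Q(1/4)\},\qquad v>v'.
$$
The region $\widehat{\rm CI}(\mathcal U)$ contains the shapes whose ratios lie in these intervals for all $(v,v')\in\mathcal U$. It depends on at most $4|\mathcal U|+4$ order statistics, whose ranks are deterministic.

**Coverage guarantee.** We round $i_\pm$ outward, whereas CSK round inward. This ensures that $\widehat{\rm CI}^{\rm proj}\subseteq\widehat{\rm CI}(\mathcal U)$ for every $\mathcal U$. Both regions contain the true shape on the band event, so both are valid.

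### 2.1 CDF confidence bands

The DKW band has limits $i/n\pm\sqrt{\log(2/\alpha)/(2n)}$, clipped to $[0,1]$ (Massart, 1990).

For the band of Dümbgen and Wellner (2023), fix $\nu>3/4$ and let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. Put
$$
\pi_0(s)=\log\log\frac{e}{4s(1-s)},\qquad \pi=\pi_0+\nu\log(1+\pi_0^2).
$$
Its limits are the smallest and largest $u$ such that
$$
n\,\mathrm{kl}(i/n,u)\le z_n+\min\{\pi(s):s\text{ lies between }i/n\text{ and }u\}.\tag{2.2}
$$
We use two facts from that paper. The critical values $z_n$ are bounded, and $\mathrm{kl}(s,u)\le x$ implies $|u-s|\le\sqrt{2s(1-s)x}+x$. Thus, if $s=\min\{i/n,1-i/n\}>0$ and $l(s)=\log\log(10/s)$, then
$$
u_i-\ell_i\le C\big\{\sqrt{s\,l(s)/n}+l(s)/n\big\}.\tag{2.3}
$$

## 3 Application to the generalized Lambda distribution

### 3.1 Optimal regions for given tail levels

Let $\mathcal T_n=\{i/(n+1):1\le i<(n+1)/4\}$, and let $\mathcal T\subseteq\mathcal T_n$ be deterministic. A region *uses the tail levels $\mathcal T$* if it depends only on those $X_{(i)}$ with
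$$
\min\{i,n+1-i\}/(n+1)\in\mathcal T\cup[1/4,1/2].
$$
The central half of the sample is therefore always available. Define
$$
\rho(x)=\frac1{\sqrt n}\min_{t\in\mathcal T\cup\{1/4\}}t^{-p}e^{xt},\qquad
\varepsilon_n(\mathcal T,\gamma)=\sup_{x\ge1}\min\Big\{\frac1{x^2},\frac{\rho(x)}x\Big\}.\tag{3.1}
$$

To interpret (3.1), take $b=-\gamma$ and $a$ large. The parameter $a$ contributes about $e^{-at}/a$ to $Q(1-t)$, while the sample quantile has standard error about $t^{-p}/\sqrt n$. So $\rho(a)$ is the precision available for $1/a$. An error $h$ in $1/a$ moves $(\chi,\xi)$ by about $h/a$, and all larger values of $a$ lie within a distance of order $a^{-2}$.

**A region with a moving rank.** Let $I_0$ be a set of ranks whose levels $i/(n+1)$ form a $\delta$-dense subset of $[1/4,3/4]$. Give these ranks the DKW limits for error probability $\alpha/2$. Test a candidate $\theta=(a,b)$ as follows.

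1. Round $\max\{0,-(a\wedge b)\}$ up to a multiple $g$ of $1/\log n$. Compute $\rho$ and $\varepsilon=\varepsilon_n(\mathcal T,g)$ with $g$ in place of $\gamma$.
2. Let $J$ be the largest nonnegative integer with $4^J\varepsilon<1$, or zero if there is none. Set
$$
j=J\wedge\min\{r\in\mathbb N_0:2^r\ge8(a\vee b)\},\tag{3.2}
$$
and let $t_{g,j}$ be the largest minimizer in the definition of $\rho(2^j)$.
3. If $t=t_{g,j}<1/4$, add one rank $i$ to $I_0$. Take $i=(n+1)(1-t)$ if $a\ge b$, and $i=(n+1)t$ otherwise. Its limits are the $\alpha/4$ and $1-\alpha/4$ quantiles of $\mathrm{Beta}(i,n+1-i)$.
4. Accept $\theta$ if some $(\mu,\sigma)$ satisfies (2.1) at these ranks.

The last step is a linear feasibility problem in two variables. Denote the set of accepted shapes by $\widehat{\rm CI}^{\rm mov}(\mathcal T)$.

**Theorem 3.1.** *There are $c,C,\delta>0$ such that the following hold for every $\mathcal T\subseteq\mathcal T_n$ and $\gamma\in[0,\Gamma]$.*

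*(a) Every valid region using the tail levels $\mathcal T$ has $W_\gamma\ge c\,\varepsilon_n(\mathcal T,\gamma)$.*

*(b) The region $\widehat{\rm CI}^{\rm mov}(\mathcal T)$ is valid in finite samples. If its central levels are $\delta$-dense, then $W_\gamma\le C\,\varepsilon_n(\mathcal T,\gamma)$.*

*Proof.* See Appendix A.3. ∎

**Remark 3.1.** The construction does not use $\gamma$, and a bounded number of central ranks suffices. Taking all central ranks removes its dependence on $\Gamma$ as well.

### 3.2 Choice of tail levels

We next optimize over $\mathcal T$. Let $W^*_{n,k}(\gamma)$ be the infimum of $W_\gamma$ over valid regions that use at most $k$ tail levels. The levels may depend on $n$ and $\gamma$. Put
$$
r_n(\gamma)=n^{-\min\{1/2,\;2/(3+2\gamma)\}},\qquad s_k=\sum_{j=1}^kp^{-j},\qquad s_0=0 .
$$

**Theorem 3.2.**

*(a) Every valid region has $W_\gamma\ge c\,r_n(\gamma)$. The region $\widehat{\rm CI}^{\rm mov}(\mathcal T_n)$ has $W_\gamma\le C\,r_n(\gamma)$ for all $\gamma\in[0,\Gamma]$.*

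*(b) For fixed $k\ge0$ and $\gamma$, with constants depending on both,*
$$
W^*_{n,k}(\gamma)\asymp n^{-s_k/(1+2s_k)}(\log n)^{-(2+2s_k)/(1+2s_k)} .
$$

*(c) Fix $\gamma$ and a sufficiently large $K$. With constants depending on both, the least $k$ for which $W^*_{n,k}(\gamma)\le Kr_n(\gamma)$ satisfies*
$$
k=\frac{\log\log n}{|\log(\gamma+1/2)|}+O(1)\quad\text{if }\gamma\ne1/2,\qquad k\asymp\log n\quad\text{if }\gamma=1/2 .
$$

*Proof.* See Appendix A.4. ∎

**Remark 3.2.** At $\gamma=0$, the central half of the sample alone gives the rate $(\log n)^{-2}$. One, two and three tail levels give $n^{-2/5}$, $n^{-6/13}$ and $n^{-14/29}$, up to logarithms. The levels attaining (c) are explicit:
$$
t_j=\exp(-p^{-j})\ \ (p<1),\qquad t_j=e^{-j}\ \ (p=1),\qquad t_j=n^{-(1-p^{-j})/(2p+2)}\ \ (p>1).
$$
Each sequence is continued until $t_j$ is of order $\sqrt{r_n(\gamma)}$.

### 3.3 Choice of confidence band

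We now return to the regions of CSK. Let $\mathcal U_{\rm dy}$ pair $1/2$ with the points of a fixed finite $\delta$-dense subset of $[1/4,3/4]$, and with $t$ and $1-t$ for each $t=2^{-j}\in[n^{-1/4}/2,1/4]$. Let $\mathcal U_k$ be the equally spaced collection of CSK, which contains all pairs from $\{\lfloor(n-1)i/k\rfloor/n:1\le i\le k\}$. Write
$$
\bar r_n(\gamma)=(\log\log n/n)^{2/(3+2\gamma)} .
$$

**Theorem 3.3.** *Take $\delta$ as in Theorem 3.1.*

*(a) With the DKW band, both $\widehat{\rm CI}^{\rm proj}$ and $\widehat{\rm CI}(\mathcal U_{\rm dy})$ have $W_\gamma\asymp n^{-1/(2+\gamma)}$.*

*(b) With the DW band, both regions have $W_\gamma\asymp\bar r_n(\gamma)$ for $\gamma\ge1/2$. For fixed $\gamma<1/2$, both have $W_\gamma\asymp n^{-1/2}$, and a collection of $O(\log\log n)$ pairs attains this rate. The constants in the latter case depend on $\gamma$.*

*(c) Every band has $W_{1/2}(\widehat{\rm CI}^{\rm proj})\ge c\,\bar r_n(1/2)$. Moreover, fix $1/2\le\gamma_1<\gamma_2\le\Gamma$. For large $n$, every band has $W_\gamma(\widehat{\rm CI}^{\rm proj})\ge c\,\bar r_n(\gamma)$ for some $\gamma\in[\gamma_1,\gamma_2]$, which may depend on $n$ and on the band.*

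*(d) With the DW band, $3\le k\le n^{1/4}$ and $\mathcal U\subseteq\mathcal U_k$, we have $W_\gamma(\widehat{\rm CI}(\mathcal U))\ge c\,(k\log n)^{-2}$.*

*Proof.* See Appendix A.5. ∎

**Remark 3.3.** For fixed $\gamma<1/2$, Theorems 3.2(c) and 3.3(b) show that order $\log\log n$ pairs are necessary and sufficient for the DW region of CSK to be rate-optimal. An equally spaced grid needs polynomially many points, and so does the grid underlying their edge collection. At $\gamma=1/2$, the DW band has the best rate of all bands, and the moving rank improves on it by a factor of order $\sqrt{\log\log n}$.

## 4 Conclusion

Over the classes $\Theta_\gamma$, the single quantity (3.1) determines the best shape inference possible from a given set of tail levels. Band inversion attains the full-sample optimum when $\gamma<1/2$, provided that both the band and the pairs are chosen well. Letting one rank depend on the candidate attains it for every $\gamma$.

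These are worst-case results. The lower bounds slower than $n^{-1/2}$ come from shapes approaching a generalized Pareto law as $n$ grows, and the exponents refer to the coordinates $(\chi,\xi)$. The constants in our upper bounds come from a compactness argument and are not explicit. Sharp constants, the corresponding theory for area, and shapes with $a\wedge b>1/2$ are not treated here.

## A Appendix

We prove four lemmas and then the theorems. The map $\theta\mapsto(\chi,\xi)$ is bounded and Lipschitz. Also, $\varphi'(x\pm b)\asymp x^{-3}$ for $x\ge1$ and $|b|\le\Gamma$, so
$$
d\big((a,b),(a',b)\big)\asymp\frac{|1/a-1/a'|}{a\wedge a'}\qquad(a,a'\ge1,\ |b|\le\Gamma).\tag{A.1}
$$
Each lower bound uses the following consequence of the definition of $W_\gamma$. If, under a law with shape in $\Theta_\gamma$, a region contains two given shapes with probability greater than $\alpha$, then $W_\gamma$ is at least their distance.

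### A.1 Recovering the shape from quantiles

**Lemma A.1.** *There are $\delta_0,\eta_0,C>0$, depending only on $\Gamma$, with the following property. Let $\mathcal V$ be $\delta_0$-dense, and let $\theta_0=(a_0,b_0)\in\Theta_\Gamma$ have $b_0\le a_0$. Let $\Lambda=(\mu,\sigma,(a,b))$ be any parameter such that*
$$
\sup_{\mathcal V}|Q_\Lambda-S_{\theta_0}|\le\eta\le\eta_0 .
$$
*Then, with $D=A_a-A_{a_0}$,*
$$
|\mu|+|\sigma-1|+|b-b_0|+|D(2/3)|\le C\eta .
$$

*Proof.* We may assume $\mathcal V\subseteq[1/4,3/4]$. We use the identities
$$
Q_\Lambda-S_{\theta_0}=\mu+(\sigma-1)S_{\theta_0}+\sigma(B_b-B_{b_0})+\sigma D,\tag{A.2}
$$
$$
|D'(v)|=\int_{a\wedge a_0}^{a\vee a_0}v^{s-1}\log(1/v)\,ds.\tag{A.3}
$$
Since $D(1/2)=0$ and $D'$ has constant sign, $|D(2/3)|\le\sup_{\mathcal V}|D|$ once $\delta_0\le1/12$. It therefore suffices to bound
$$
N=|\mu|+|\sigma-1|+|b-b_0|+\sup_{\mathcal V}|D| .
$$
If no constants work, there is a sequence of configurations with $\delta_0\to0$, $\eta\to0$ and $\eta/N\to0$. Along a subsequence, $\theta_0\to\theta_*=(a_*,b_*)$ and $\theta\to(\bar a,\bar b)$ in $[-\infty,\infty]^2$. Here $b_*\in[-\Gamma,1/2]$ and $a_*\ge b_*$. A term with exponent $+\infty$ is read as zero.

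*Step 1: the limits agree.* By monotonicity, $Q_\Lambda\to S_{\theta_*}$ pointwise on $(1/4,3/4)$. Hence the increments of $\sigma A_a$ and $\sigma B_b$ over $[0.3,0.7]$ are bounded, and the sum of their increments over $[0.4,0.6]$ has a positive limit.

If $|a|\to\infty$, the increment of $A_a$ over the smaller interval is negligible relative to that over the larger one. The same holds for $B_b$ if $|b|\to\infty$. So at least one of $\bar a,\bar b$ is finite. If the other were $-\infty$, boundedness would force $\sigma\to0$, and both increments over $[0.4,0.6]$ would vanish. Thus neither is $-\infty$, and $\sigma\to\bar\sigma\in(0,\infty)$.

Differentiating the limits gives
$$
\bar\sigma\{u^{\bar a-1}+(1-u)^{\bar b-1}\}=u^{a_*-1}+(1-u)^{b_*-1}
$$
on $(1/4,3/4)$, and on $(0,1)$ by analyticity. As $b_*<1$, letting $u\uparrow1$ gives $\bar b=b_*$ and $\bar\sigma=1$. It follows that $\bar a=a_*$.

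*Step 2: linearization.* Pass to a subsequence with $(\mu,\sigma-1,b-b_0)/N\to(c_1,c_2,c_3)$.

Suppose first that $a_*<\infty$. Then $\sup_{\mathcal V}|D|\asymp|a-a_0|$, so we may assume $(a-a_0)/N\to c_4$, with $c_1,\dots,c_4$ not all zero. After division by $N$, the right side of (A.2) converges uniformly on $[1/4,3/4]$. Its limit vanishes, because $\delta_0\to0$ and $\eta/N\to0$. Evaluation at $1/2$ gives $c_1=0$. Differentiation and analyticity give, on $(0,1)$,
$$
c_2\{u^{a_*-1}+(1-u)^{b_*-1}\}+c_3(1-u)^{b_*-1}\log(1-u)+c_4u^{a_*-1}\log u=0 .
$$
Letting $u\uparrow1$ yields $c_3=0$ and then $c_2=0$. Hence $c_4=0$, a contradiction.

Suppose now that $a_*=\infty$. By (A.3),
$$
|D'(v)|\le C(0.6/0.65)^{a\wedge a_0}|D'(w)|\qquad\text{for }v\in[1/4,0.6],\ w\in[0.65,2/3].
$$
Hence $\sup_{[1/4,0.6]}|D|=o(N)$. The preceding argument, applied on $[1/4,0.6]$, gives $c_1=c_2=c_3=0$. Then (A.2) gives $\sup_{\mathcal V}|D|=o(N)$, which contradicts the definition of $N$. ∎

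**Lemma A.2.** *In the setting of Lemma A.1, with $\eta_0$ small enough, let $\theta_0\in\Theta_\gamma$ and $m=a\wedge a_0$. If $m\le4$, then $d(\theta,\theta_0)\le C\eta$. If $m>4$, then $h=|1/a-1/a_0|$ satisfies*
$$
d(\theta,\theta_0)\le C(\eta+h/m),\qquad h\le\min\{1/m,\ Ce^{2m}\eta\},\tag{A.4}
$$
*and, for all $t\in(0,1/3]$,*
$$
h\le Ce^{4mt}\big\{\eta t^{-p}+|Q_\Lambda(1-t)-S_{\theta_0}(1-t)|\big\}.\tag{A.5}
$$

*Proof.* If $m\le4$, (A.3) gives $|D(2/3)|\ge c\min\{1,|a-a_0|\}$, and Lemma A.1 yields the claim.

Let $m>4$. The bound on $d$ follows from (A.1) and $|b-b_0|\le C\eta$, and $h\le1/m$ is immediate. For $t\le1/3$, put $\tau=-\log(1-t)$, so that $\tau\le2t$ and $\tau+1/4<\log2$. For $s\ge1$,
$$
\int_{1/2}^{1-t}v^{s-1}\log(1/v)\,dv=\int_\tau^{\log2}ye^{-sy}dy\ge e^{-s\tau}\int_0^{1/4}ye^{-sy}dy\ge c\,e^{-2st}s^{-2}.
$$
Integrating over $m\le s\le\min\{2m,a\vee a_0\}$ gives
$$
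|D(1-t)|\ge c\,e^{-4mt}h .
$$
The choice $t=1/3$ completes (A.4).

For small $\eta_0$, we have $\sigma\ge1/2$ and $|b-b_0|\le1/4$. Therefore
$$
|(B_b-B_{b_0})(1-t)|\le|b-b_0|\int_t^{1/2}s^{-\gamma-5/4}\log(1/s)\,ds\le C\eta t^{-p}.
$$
Also $|S_{\theta_0}(1-t)|\le Ct^{-p}$. Solving (A.2) for $D(1-t)$ proves (A.5). ∎

### A.2 Shapes that are hard to separate

Define
$$
q_a(t)=t^{-\gamma-1}+(1-t)^{a-1},\qquad R_a(t)=\int_t^1q_a(s)\,ds .
$$
For $a>0$, $R_a$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, and $u\mapsto R_a(1-u)$ is a GLD quantile function with shape $(a,-\gamma)\in\Theta_\gamma$.

Given $0<h\le1/(2a)$, define $a'$ by $1/a'=1/a-h$. Let $\Lambda$ and $\Lambda'$ be the parameters corresponding to $R_a$ and $R_{a'}$. For $a\ge1$, their shapes are at distance of order $h/a$, by (A.1). Put $T=R_{a'}^{-1}\circ R_a$. If $V$ is uniform, then $X=R_a(V)$ has law $\Lambda$, and $1-F_{\Lambda'}(X)=T(V)$.

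**Lemma A.3.** *If $a$ exceeds a sufficiently large constant, then $t/2\le T(t)\le t$ and*
$$
|T(t)/t-1|+|T'(t)-1|\le Cht^\gamma e^{-at/2},\qquad0<t<1 .
$$

*Proof.* Assume $a\ge4$. For $w\in[1/a',1/a]$, put $y=-w^{-1}\log(1-t)\ge at$. Then
$$
\partial_w\{w(1-t)^{1/w}\}=(1+y)e^{-y},\qquad 0\le t\,\partial_w(1-t)^{1/w-1}\le y^2e^{-3y/4}.
$$
Integrating in $w$ shows that both $R_a(t)-R_{a'}(t)$ and $t\{q_a(t)-q_{a'}(t)\}$ lie in $[0,Che^{-at/2}]$. In particular $T(t)\le t$, and
$$
\{t-T(t)\}\,t^{-\gamma-1}\le\int_{T(t)}^tq_{a'}=R_a(t)-R_{a'}(t).
$$
This bounds $1-T(t)/t$, and gives $T(t)\ge t/2$ for large $a$.

Next, $T'(t)=q_a(t)/q_{a'}(T(t))$. Since $(a'-1)s(1-s)^{a'-2}\le1\le q_{a'}(s)$, we have $|sq_{a'}'(s)|\le(\gamma+2)q_{a'}(s)$. Consequently
$$
|\log T'(t)|\le\log\frac{q_a(t)}{q_{a'}(t)}+(\gamma+2)\log\frac t{T(t)}\le Cht^\gamma e^{-at/2}.
$$
The right side is bounded, so the same bound holds for $|T'(t)-1|$. ∎

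**Lemma A.4.** *For each $\beta>0$ there are $c_\beta,C_\beta>0$ such that, for every $\mathcal T$ and $a\ge C_\beta$, the laws under $\Lambda$ and $\Lambda'$ of*
$$
\big(X_{(n+1-i)}:\ i/(n+1)\in\mathcal T\cup[1/4,1)\big)
$$
*are at total variation distance at most $\beta+C_\beta h/\rho(c_\beta a)$.*

*Proof.* Let $V_1,\dots,V_n$ be i.i.d. uniform. By the linear bounds for uniform order statistics (Shorack and Wellner, 1986, Chapter 10), there is $K\ge4$, depending only on $\beta$, such that with probability at least $1-\beta$,
$$
\frac{i}{K(n+1)}\le V_{(i)}\le\frac{Ki}{n+1}\quad\text{for all }i.\tag{A.6}
$$
On this event, all the $V_{(i)}$ indexed in the lemma lie in $Z=\bigcup_{t\in\mathcal T\cup\{1/4\}}[t/K,Kt]$.

We now remove the perturbation where it is not observed. Set
$$
\psi(s)=\{1-\operatorname{dist}(\log s,\log Z)\}_+,\qquad \widetilde T(s)=s+\psi(s)\{T(s)-s\}.
$$
Since $|s\psi'(s)|\le1$, Lemma A.3 gives, almost everywhere,
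$$
|\widetilde T'(s)-1|\le Chs^\gamma e^{-as/2}\,\mathbf 1\{\psi(s)>0\}.
$$
For large $a$, $\widetilde T$ is therefore an increasing bijection of $(0,1)$. On the event (A.6), the samples $R_a(V_i)=R_{a'}(T(V_i))$ and $R_{a'}(\widetilde T(V_i))$ have the same observed order statistics. As $R_{a'}(V_i)$ has law $\Lambda'$, it remains to compare the samples $\widetilde T(V_i)$ and $V_i$.

The squared Hellinger distance for one observation is
$$
H^2=\int_0^1\Big(1-\sqrt{\widetilde T'}\Big)^2\le Ch^2\int_{\{\psi>0\}}s^{2p-1}e^{-as}\,ds .
$$
Put $c_\beta=1/(4eK)$ and
$$
\zeta=\max_{t\in\mathcal T\cup\{1/4\}}t^pe^{-c_\beta at}=\frac1{\sqrt n\,\rho(c_\beta a)}.
$$
If $\psi(s)>0$, then $s$ is within a factor $eK$ of some $t\in\mathcal T\cup\{1/4\}$, and so $s^{2p}e^{-as/2}\le C_\beta\zeta^2$. In particular, such points with $s\le1/a$ satisfy $s^{2p}\le C_\beta\zeta^2$, so they contribute at most $C_\beta\zeta^2$ to the integral. The remaining points contribute at most
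$$
C_\beta\zeta^2\int_{1/a}^\infty e^{-as/2}\,\frac{ds}s\le C_\beta\zeta^2 .
$$
The total variation distance between the two samples is thus at most $\sqrt nH\le C_\beta h/\rho(c_\beta a)$. ∎

### A.3 Proof of Theorem 3.1

**Part (a).** Take $\beta=(1-3\alpha)/3$. Given $x\ge1$, let $a=C_1x$ and $h=c_1\min\{1/x,\rho(x)\}$. The function $\rho$ is increasing. So for large $C_1$ and small $c_1$, Lemma A.4 applies and bounds the total variation distance by $2\beta$.

Under $\Lambda$, a valid region using $\mathcal T$ then contains both shapes with probability at least $1-2\alpha-2\beta>\alpha$. Hence
$$
W_\gamma\ge ch/a\ge c\min\{x^{-2},\rho(x)/x\}.
$$
Taking the supremum over $x$ proves (a).

**Part (b).** At the true shape the added rank is deterministic, so validity follows from a union bound. For the size, we first record that
$$
n^{-1/2}\le\varepsilon_n(\mathcal T,g)\le C(\log n)^{-2}\qquad(0\le g\le\Gamma+1).\tag{A.7}
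$$
The lower bound follows by taking $x=1$. The upper bound follows by using $t=1/4$ when $x\le\log n$. Also, $\varepsilon_n$ is nondecreasing in $g$. Changing $g$ by $O(1/\log n)$ changes each $t^{-g}$, and hence $\varepsilon_n$, by a bounded factor.

By equivariance, let the true quantile function be $S_{\theta_0}$. Assume $b_0\le a_0$, the other case being its mirror image. Put $\gamma_0=\max\{0,-b_0\}\le\gamma$, and take $\delta=\delta_0/2$.

*The good event.* At most five nonnegative multiples $g$ of $1/\log n$ lie within $2/\log n$ of $\gamma_0$. For each, let $j_0$ be the index (3.2) computed with this $g$ and with $a_0$ in place of $a\vee b$. For each such $g$, and each $j\le J$ with $t=t_{g,j}<1/4$, require
$$
\big|U_{((n+1)(1-t))}-(1-t)\big|\le K(1+|j-j_0|)\sqrt{t/n}.\tag{A.8}
$$
This order statistic has mean $1-t$ and variance at most $t/n$. By Chebyshev's inequality, a large constant $K$ makes the total failure probability at most $\alpha/2$. We work on the intersection of (A.8) with the central DKW event, which has probability at least $1-\alpha$.

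*The central ranks.* Let $\theta$ be accepted, with $\Lambda$ satisfying (2.1). At each tested rank there is $v_i\in[\ell_i,u_i]$ such that
$$
Q_\Lambda(v_i)=X_{(i)}=S_{\theta_0}(U_{(i)}).\tag{A.9}
$$
The central $v_i$ are $\delta_0$-dense and satisfy $|v_i-U_{(i)}|\le C/\sqrt n$. Lemmas A.1 and A.2 therefore apply with $\eta=C/\sqrt n$. If $m\le4$, then $d(\theta,\theta_0)\le C/\sqrt n$, which suffices by (A.7).

Assume $m>4$. Then $a>b$ and $|b-b_0|\le C/\sqrt n$, so the candidate's $g$ is one of the five values. Use this $g$ in $\rho$, $\varepsilon$, $J$, $j$ and $j_0$. We have $\varepsilon\le C\varepsilon_n(\mathcal T,\gamma)$ and $\varepsilon<4^{-J}\le4\varepsilon$. Since $4^{-j}>\varepsilon$, definition (3.1) gives
$$
\rho(2^j)\le2^j\varepsilon\le\sqrt\varepsilon .\tag{A.10}
$$
If $8m>2^J$, then (A.4) gives $d(\theta,\theta_0)\le C(\eta+m^{-2})\le C\varepsilon$. We may thus assume $8m\le2^J$, in which case
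$$
8m\le2^{j\wedge j_0}<16m .
$$

*The moving rank.* We claim that
$$
h\le C(1+|j-j_0|)\,\rho(2^j).\tag{A.11}
$$
Let $t=t_{g,j}$. If $t=1/4$, this follows from $h\le Ce^{2m}\eta$ and $2m\le2^j/4$.

Otherwise, let $i$ be the added rank. By (A.10), $(nt)^{-1/2}\le\rho(2^j)\le\sqrt\varepsilon$, and by (A.7), $(1+J)\sqrt\varepsilon\to0$. Chebyshev's inequality places the Beta limits within $C\sqrt{t/n}$ of $1-t$. Together with (A.8), this shows that $1-U_{(i)}$ and $t'=1-v_i$ both lie in $[3t/4,4t/3]$. By (A.9) and the mean value theorem,
$$
|Q_\Lambda(1-t')-S_{\theta_0}(1-t')|\le C(1+|j-j_0|)\,t^{-\gamma_0-1/2}/\sqrt n .
$$
Now apply (A.5) at $t'$, with $\gamma_0$ in place of $\gamma$. Since $4mt'\le2^jt$ and $t^{-\gamma_0}\le Ct^{-g}$, we obtain (A.11).

If $|j-j_0|\le1$, then $2^j<32m$, and (A.10) and (A.11) give $h/m\le C\varepsilon$.

If $|j-j_0|\ge2$, then $a\vee a_0\ge2m$, so $h\ge1/(2m)$. With $r=J-(j\wedge j_0)\ge|j-j_0|$, we get
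$$
1\le2mh\le C(1+r)\,m\,2^J\varepsilon\le C(1+r)2^{-r}.
$$
Thus $r\le C$, and $h/m\le m^{-2}\le C4^{-J}\le C\varepsilon$.

In every case, the accepted shape lies within $C\varepsilon_n(\mathcal T,\gamma)$ of $\theta_0$. ∎

### A.4 Proof of Theorem 3.2

By Theorem 3.1, it suffices to optimize $\varepsilon_n(\mathcal T,\gamma)$. For $\varepsilon\in[n^{-1/2},1)$, put
$$
M=\varepsilon^{-1/2},\qquad Y=\sqrt n\,\varepsilon\ge1,\qquad L=\log n,\qquad E_t=\{x>0:t^{-p}e^{xt}\le Yx\}.
$$
By convexity, each $E_t$ is a closed interval, possibly empty. We have $\varepsilon_n(\mathcal T,\gamma)\le\varepsilon$ if and only if the intervals $E_t$, $t\in\mathcal T\cup\{1/4\}$, cover $[1,M]$.

To show $\varepsilon_n\le C\varepsilon$, it is enough to cover $[1,cM]$ after multiplying $Y$ by a constant. The levels constructed below are at least $1/M\ge n^{-1/4}$, so rounding them down to multiples of $1/(n+1)$ costs only another constant.

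**Part (a) and sufficiency in (c).** Since $t^{-p}e^{xt}\ge cx^p$ for all $t>0$, we have $\rho(x)\ge cx^p/\sqrt n$. Taking $x=1$ and $x=n^{1/(2p+2)}$ gives $\varepsilon_n\ge cr_n(\gamma)$.

Now take $\varepsilon=r_n(\gamma)$, so that $Y=M^{(p-1)_+}$. For $j\ge0$, let $x_j$ equal $\exp(p^{-j})$, $e^j$ or $M^{1-p^{-j}}$, according as $p<1$, $p=1$ or $p>1$. Truncate these values at $M$, and stop once $x_j\ge M/e$. This takes the number of steps stated in (c).

In each case $x_j^p\le eYx_{j-1}$. Hence $t_j=\min\{1/x_j,1/4\}$ satisfies $t_j^{-p}e^{xt_j}\le CYx$ on $[x_{j-1},x_j]$. The level $1/4$ does the same on $[1,x_0]\subseteq[1,e]$. These levels give $\varepsilon_n\le Cr_n(\gamma)$, and so does the larger set $\mathcal T_n$.

**Part (b).** For the lower bound, let $|\mathcal T|\le k$ and $\varepsilon=\varepsilon_n(\mathcal T,\gamma)$. If $x\le x'$ lie in $E_t\cap[1,M]$, then $1/t\le(Yx)^{1/p}$ and $x't\le\log(YM)\le L$. Therefore
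$$
x'\le L(Yx)^{1/p},\qquad E_{1/4}\cap[1,M]\subseteq[1,4L].
$$
If $M>4L$, the other $k$ intervals cover $[4L,M]$. Iterating the first inequality and using $ps_j=1+s_{j-1}$ gives $M\le CL(LY)^{s_k}$. This also holds if $M\le4L$. Solving for $\varepsilon$ yields the stated rate.

For the upper bound, let $\varepsilon$ equal that rate. Then $M=L(LY)^{s_k}$ and $Y=n^{1/(2+4s_k)+o(1)}$. For a small constant $c>0$, define
$$
x_j=cL(LY)^{s_j}\quad(0\le j\le k),\qquad t_j=(LY)^{-s_j}\quad(1\le j\le k).
$$
These satisfy
$$
t_j^{-p}=Yx_{j-1}/c,\qquad x_{j-1}t_j\to0,\qquad e^{x_jt_j}=n^c\le(LY)^{p^{-j}}=x_j/x_{j-1}.
$$
Thus $t_j^{-p}e^{xt_j}\le CYx$ at both ends of $[x_{j-1},x_j]$, and on the whole interval by convexity. Moreover, $[1,x_0]\subseteq E_{1/4}$ because $4^pn^{c/4}\le Y$. Since $x_k=cM$, part (b) follows.

**Necessity in (c).** Suppose that $|\mathcal T|\le k$ and $\varepsilon_n(\mathcal T,\gamma)\le\varepsilon=K'r_n(\gamma)$ for a constant $K'\ge1$. Then $Y\le CM^{(p-1)_+}$ and $\log M\asymp\log n$. The covering provides points $1=x_0<\dots<x_r=M$, with $r\le k+1$, such that consecutive points $x<x'$ lie in a common $E_t$.

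Put $z=Yxt^p\ge1$. Then $e^{x't}\le zx'/x$, and so
$$
x'\le(Yx/z)^{1/p}\log(zx'/x)\le(Yx)^{1/p}\{p+\log(x'/x)\}.\tag{A.12}
$$
If $p=1$, this forces $x'/x\le C$, and hence $r\ge c\log n$.

If $p<1$, set $y_j=\log x_j$. If $p>1$, set $y_j=\log(M/x_{r-j})$. In both cases $y_0=0$ and $y_r=\log M$. With $q=\max\{p,1/p\}$, (A.12) gives
$$
y_{j+1}\le qy_j+C\log(2+y_{j+1}).
$$
This first implies $y_{j+1}\le2qy_j+C$, and hence $\log(2+y_j)\le C(1+j)$. Substituting back gives
$$
q^{-r}y_r\le C\sum_{j\ge1}(1+j)q^{-j}\le C .
$$
Therefore $r\ge\log\log n/\log q-C$. ∎

### A.5 Proof of Theorem 3.3

Since $\widehat{\rm CI}^{\rm proj}\subseteq\widehat{\rm CI}(\mathcal U)$, in (a) and (b) we bound the larger region from above and the smaller one from below.

**Upper bounds in (a) and (b).** As before, let the true quantile function be $S_{\theta_0}$ with $b_0\le a_0$, and work on the band event. Put $\Delta(t)=n^{-1/2}$ for DKW and $\Delta(t)=\sqrt{t\,l(t)/n}$ for DW. Uniformly over $t\in[n^{-1/4}/2,1/2]$, we have $\sqrt{t/n}\le\Delta(t)=o(t)$.

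Let $u\in\{t,1-t\}$. By (2.3) or the DKW formula, on each side of $u$ some interval $[\ell_i,u_i]$ lies within $C\Delta(t)$ of $u$. Both ends of the bracket for $Q(u)$ therefore have the form $S_{\theta_0}(v)$ with $|v-u|\le C\Delta(t)$.

For an accepted $\theta$, take $\mu=0$ and choose $\sigma$ so that $Q_\Lambda$ has the true interquartile range, which is of order one. The candidate and true ratios lie in the same intervals. Hence $|Q_\Lambda-S_{\theta_0}|\le C/\sqrt n$ at the central points. At each tail point,
$$
|Q_\Lambda(1-t)-S_{\theta_0}(1-t)|\le C\{t^{-\gamma-1}\Delta(t)+t^{-p}/\sqrt n\}\le Ct^{-\gamma-1}\Delta(t).
$$
Lemma A.2 gives $d(\theta,\theta_0)\le C/\sqrt n$ if $m\le4$ or $m\ge n^{1/4}$. Otherwise, a dyadic $t\in[1/(2m),1/m]$ gives
$$
d(\theta,\theta_0)\le Cn^{-1/2}+C\min\{m^{-2},\ m^\gamma\Delta(1/m)\}.
$$
Maximizing over $m$ yields all the stated upper rates.

For $\gamma<1/2$, fix $p'\in(p,1)$ and replace the dyadic levels by the $O(\log\log n)$ distinct values
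$$
t_j=\max\{4^{-(1/p')^j},\,n^{-1/4}\},\qquad j\ge0 .
$$
For $4<m<n^{1/4}$, the largest $t_j\le1/m$ satisfies $t_j^{-p'}\le1/t_{j-1}<m$. Since $t^{-p}\sqrt{l(t)}\le Ct^{-p'}$, (A.5) gives $h/m\le C/\sqrt n$.

**Lower bound in (a).** Take $h=1/(2a)$ and $a^{\gamma+2}=C_1\sqrt n$. Lemma A.3 gives
$$
\sup_t|T(t)-t|\le Ca^{-\gamma-2}=C/(C_1\sqrt n).
$$
With probability at least $1/2$, the uniform order statistics lie in the DKW band for error probability $1/2$. That band is narrower than ours by a constant multiple of $n^{-1/2}$. For large $C_1$, both $\Lambda$ and $\Lambda'$ then satisfy (2.1). Hence $W_\gamma\ge ca^{-2}\asymp n^{-1/(2+\gamma)}$.

For the next two bounds, write $\omega=\log\log n$ and $\kappa=c_1\sqrt\omega$, with $c_1$ a small constant.

**Lower bound in (b).** For $\gamma<1/2$, use Theorem 3.2(a). For $\gamma\ge1/2$, choose $a$ and $h$ so that
$$
h=\frac1{2a}=\frac{\kappa a^p}{\sqrt n}.
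$$
Then $h/a\asymp\bar r_n(\gamma)$ and $n^c\le a\le n^{1/4}$. Let $\mathcal I=[1/(a\omega),\omega/a]$ and $\mathcal T=\mathcal T_n\setminus\mathcal I$. Take $\beta=(1-3\alpha)/2$. As $p\ge1$,
$$
h/\rho(c_\beta a)=\kappa\max_{t\in\mathcal T\cup\{1/4\}}(at)^pe^{-c_\beta at}\to0 .
$$
By Lemma A.4, with probability at least $1-\alpha-\beta-o(1)$ under $\Lambda$, the parameter $\Lambda'$ satisfies (2.1) at all ranks $n+1-i$ with $i/(n+1)\notin\mathcal I$.

Now consider $t=i/(n+1)\in\mathcal I$. For $u$ within $\frac12\sqrt{t\omega/n}$ of $1-t$, the right side of (2.2) at rank $n+1-i$ is at least $\omega-O(1)$. The left side is at most $(1/4+o(1))\omega$, because $\mathrm{kl}(s,u)\le(s-u)^2/\{u(1-u)\}$. So the band contains all such $u$.

The sequence $V_{(i)}/i$ is a reverse martingale, and Doob's inequality gives
$$
\mathbb E\max_{k\le i\le2k}i\,\{(n+1)V_{(i)}/i-1\}^2\le8 .
$$
Only $O(\log\omega)$ dyadic blocks meet $\mathcal I$. Hence $|V_{(i)}-t|=o_{\mathbb P}(\sqrt{t\omega/n})$ uniformly over $\mathcal I$. Lemma A.3 also gives $|T(v)-v|\le C\kappa\sqrt{v/n}$. For small $c_1$, all the values $1-T(V_{(i)})$ with $t\in\mathcal I$ therefore lie in the band with probability tending to one.

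Both shapes are thus accepted with probability at least $1-2\alpha-\beta-o(1)>\alpha$.

**Part (c).** We use $N\asymp\log n$ pairs $(\Lambda_j,\Lambda_j')$ from Section A.2, with $a_j=2^j$, tail parameter $\gamma_j$, and
$$
h_j=\kappa a_j^{\gamma_j+1/2}/\sqrt n .
$$
For the first assertion, take $\gamma_j=1/2$ and $n^{1/10}\le a_j\le n^{1/5}$. For the second, define $\gamma_j$ by $h_j=1/(2a_j)$, and keep the indices with $\gamma_j\in[\gamma_1,\gamma_2]$. In both cases $h_j\le1/(2a_j)$ and $h_j/a_j\asymp\bar r_n(\gamma_j)$.

Let $f_j$ be the density of $T_j(V)$. By Lemma A.3,
$$
|f_j(y)-1|\le Ch_jy^{\gamma_j}e^{-a_jy/2}\le C\kappa\sqrt{a_j/n}\,e^{-a_jy/4}.
$$
It follows that $n\int|f_j-1||f_k-1|\le C\kappa^22^{-|j-k|/2}$. The chi-squared divergence of $N^{-1}\sum_jf_j^{\otimes n}$ from the uniform law is therefore
$$
\frac1{N^2}\sum_{j,k}\Big[\Big\{1+\int(f_j-1)(f_k-1)\Big\}^n-1\Big]
\le\frac1{N^2}\sum_{j,k}2^{-|j-k|/2}e^{C\kappa^2}\le\frac{Ce^{C\kappa^2}}N .
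$$
This tends to zero for small $c_1$. So the mixture gives the band event probability at least $1-\alpha-o(1)$, and the same is true of one of its components $j$. Under $\Lambda_j$, both shapes in the $j$th pair are then accepted with probability at least $1-2\alpha-o(1)>\alpha$.

**Part (d).** By (2.3), the ranks attached to the grid point $(n-1)/n$ have tail level at most $C\omega/n$. All other ranks used by the region have tail level at least $1/(2k)$. Let $\mathcal T$ be the set of levels below $1/4$ that are used, and take $x=k\log n$.

Levels of the first kind satisfy $n^{-1/2}t^{-p}\ge c/\sqrt\omega$. The others, including $1/4$, satisfy $n^{-1/2}e^{xt}\ge1$. Thus $\rho(x)\ge1/x$ for large $n$, and Theorem 3.1(a) gives $W_\gamma\ge c\,(k\log n)^{-2}$. ∎
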